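# Best and worst placements of the input in a partially driven recurrent neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong input delivered to a fraction $p$ of the neurons can suppress the chaos of a random recurrent neural network. If the input neurons are picked without regard to the connectivity, the mean-field theory of Takasu and Aoyagi requires $p>p_c$, where $1-p_c\simeq\sqrt\pi/g$ for large coupling strength $g$. We ask whether it matters which neurons are picked. We treat dense Gaussian networks with the error-function activation and an infinitely amplified, nonvanishing signal, in the limit of large size followed by large $g$. No weight is modified. First, for a signal of constant sign, we prove that the smallest set of input neurons producing a linearly stable fixed point has $p\simeq 2/(\pi g\sqrt{\log g})$. This tends to 0 while $p_c$ tends to 1. Second, an explicit choice, with $1-p$ a small constant independent of $g$, makes the network forget every initial state under every signal. Third, the threshold up to which all choices have this property is $1-p\simeq1/(2g^2\log g)$. On the same scale, the undriven neurons can be chosen so that their update rule approximates that of any prescribed finite network.

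## I. INTRODUCTION

Large random recurrent neural networks (RNNs) serve both as models of cortical circuits and as the reservoirs of reservoir computing [1,2]. They are chaotic when the recurrent coupling is strong [3]. A useful reservoir must nevertheless forget its initial state, a requirement known as the echo state property (ESP) [1]. Mean-field theory shows that a strong input can reconcile these features by making the maximum conditional Lyapunov exponent (MCLE) negative [4–6].

In brains and in physical reservoirs, the input reaches only some of the neurons. Takasu and Aoyagi [7] found that there is then a critical "input partiality" $p_c$. If a smaller fraction of the neurons is driven, the mean-field MCLE stays positive however much the signal is amplified. The value of $p_c$ increases with the strength of the spontaneous chaos.

Their theory takes the set of input neurons to be independent of the connectivity. An experimenter, however, can often decide where to attach the input even when no weight can be changed. In pinning control, it is known that selecting the hubs of a heterogeneous network helps [8]. A dense Gaussian network has no hubs, so one might expect the selection to be irrelevant.

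Two lines of previous work are closest to this question. Fixed points of random RNNs have been counted with the Kac–Rice formula [9,10], rigorously by Touboul [11], and the stable ones by a replica calculation [12]. These counts involve no optimization over driven neurons. Williams *et al.* [13] showed that a sufficiently wide random RNN can imitate a given system if biases silence all but a finite subnetwork. Their weights are of order one, and they do not determine a critical fraction.

In this work, we show that the selection matters greatly. For infinite amplification and large $g$, we obtain the following values.

| Requirement | Input partiality |
|---|---|
| Some choice gives a stable fixed point (signal of constant sign) | $p\simeq 2/(\pi g\sqrt{\log g})$ |
| Some choice gives the ESP for all signals | $p\le 1-c_0$ suffices, with $c_0>0$ independent of $g$ |
| A blind choice gives a negative MCLE (mean field, [7]) | $1-p\simeq\sqrt\pi/g$ |
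| Every choice gives the ESP for all signals | $1-p\simeq1/(2g^2\log g)$ |

The first and last rows are proved with matching upper and lower bounds. None of our proofs assumes mean-field theory.

## II. NETWORK MODEL

### A. Dynamics under infinitely large inputs

We use the dense case of the model in Ref. [7],

$$x_i(t+1)=\sum_{j=1}^N J_{ij}\phi(x_j(t))+\xi u_i s(t)\,1_{\{i\in S\}},\qquad \phi(x)=\operatorname{erf}\Big(\tfrac{\sqrt\pi}{2}x\Big).$$

The $J_{ij}$ are independent $\mathcal N(0,g^2/N)$ variables. Each neuron has a prescribed input weight $u_i\ne0$, independent of $J$, and the signal $s(t)$ never vanishes. We choose only the nonempty set $S$, which we call the *placement*. The neurons in its complement $F$ are *free*.

Changing the signs of neurons preserves the law of $J$, so we may assume $u_i>0$. As $\xi\to\infty$, every input neuron then has output $b(t)=\operatorname{sign}s(t-1)$. Put $W=J_{FF}$ and $h=J\mathbf 1$, where $\mathbf 1$ denotes a vector of ones. The state $y\in\mathbb R^F$ of the free neurons obeys

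$$y(t+1)=W\phi(y(t))+b(t)J_{FS}\mathbf 1=b(t)h_F+W\big(\phi(y(t))-b(t)\mathbf 1\big).\tag{1}$$

All our results concern Eq. (1). We write $\Psi$ for its map when $b\equiv1$, and $\Phi'(y)=\operatorname{diag}(\phi'(y_i))$.

A placement is *stabilizing* if $\Psi$ has a fixed point at which $W\Phi'(y)$ has spectral radius less than 1. The MCLE is then negative on an open set of initial states. A placement *has the ESP* if, for every sign sequence $b$, any two solutions of Eq. (1) converge to each other.

The critical partiality of Ref. [7] satisfies $g^2(1-p_c)=\sqrt{1+\pi K_\infty}$, where the variance $K_\infty$ lies between $p_cg^2$ and $g^2$. This gives $1-p_c\simeq\sqrt\pi/g$.

Throughout, "w.h.p." means with probability tending to 1 as $N\to\infty$ at fixed, sufficiently large $g$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $g\to\infty$, uniformly in $N\ge N_0(g)$. Constants $C,c>0$ are independent of $g$ and $N$. A quantity is *negligible* if it decays faster than every power of $g$. We often use $\phi'(x)=e^{-\pi x^2/4}$, $|\phi''|\le1$ and $1-\phi(|x|)\le\phi'(x)$.

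### B. Gaussian estimates

We collect four standard tools. The operator norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$.

**(G1) Concentration [14].** A function of $J$ that is $\ell$-Lipschitz in $\|\cdot\|_{\rm HS}$ deviates from its median by more than $t$ with probability at most $2e^{-Nt^2/(2g^2\ell^2)}$. If an event has probability at least $e^{-K}$, where $K\to\infty$ with $N$, then w.h.p. $J$ lies within distance $3g\sqrt{K/N}$ of it. Combining concentration with a second-moment bound, as we do below, is an idea of Frieze [15].

**(G2) Submatrices [16].** For fixed sets with $|A|,|B|\le k$,
$$\mathbb P\big(\|J_{AB}\|>g(2\sqrt k+t)/\sqrt N\big)\le e^{-t^2/2}.$$
A union bound with $t^2=6k\log(eN/k)$ shows that w.h.p.

$$\|J\|\le3g,\qquad \|J_{AB}\|\le g\,\omega(\delta),\qquad \omega(\delta):=5\sqrt{\delta\log(e/\delta)},\tag{2}$$

simultaneously for all $\delta\in(0,1]$ and all $|A|,|B|\le\delta N$.

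**(G3) Conditioning.** For fixed $\sigma\in\{\pm1\}^N$, we can write

$$J=\tilde J+(J\sigma-\tilde J\sigma)\sigma^\top/N,\tag{3}$$

where $\tilde J$ has the law of $J$ and is independent of $J\sigma$.

More generally, as in Ref. [17], suppose that we multiply $J$ by a succession of vectors, each determined by the previous products. Orthonormalize these vectors to obtain $f^1,f^2,\dots$, inserting an arbitrary new direction in case of linear dependence. Then the $z^j=\sqrt N Jf^j/g$ are independent standard Gaussian vectors. Every $v$ in the span satisfies

$$|(Jv)_i|\le gR_i\|v\|/\sqrt N,\qquad R_i^2:=\sum_j(z^j_i)^2.\tag{4}$$

**(G4) Contraction.** Assume Eq. (2), fix $\rho<1$, and consider two solutions of Eq. (1). Suppose that for every large $t$ there is a set $A\subset F$ with $\|J_{AA}\|\le\rho$ such that, outside $A$, the solutions have equal signs and moduli at least $\log g$ at both times $t$ and $t+1$. Then, for large $g$, they converge to each other exponentially.

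Indeed, their difference obeys $\Delta(t+1)=WD_t\Delta(t)$, where the diagonal matrix $D_t$ contains intermediate values of $\phi'$, and
$$\|D_{t+1}^{1/2}WD_t^{1/2}\|\le\rho+6g\,\phi'(\log g)^{1/2}<1.$$

## III. DERIVATION OF THE SMALLEST STABILIZING INPUT PARTIALITY

We show that the smallest stabilizing placement has partiality asymptotic to

$$p_*:=\frac{2}{\pi g\sqrt{\log g}}.$$

This value has a simple interpretation. Stability requires the window $|y_i|<\sqrt{(2/\pi)\log g}$, in which $\phi'>g^{-1/2}$, to be nearly empty. Emptying it costs a factor $\exp[-2N\sqrt{\log g}/(\pi g)]$ in probability. The number of placements, roughly $\exp[Np\log(1/p)]$, compensates for this at $p=p_*$.

We fix $\varepsilon\in(0,1/10)$ for the whole section.

### A. Sign patterns with a margin

We first find sign patterns that reproduce themselves on the free neurons. The second-moment calculation is of the kind used for binary perceptrons [18].

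Let $p=(1+2\varepsilon)p_*$ and $k=\lfloor pN\rfloor$. Define $a>1$ by $\phi'(a-1)=g^{-1/2-\varepsilon}$, and put $\kappa=a/g$. For $\sigma\in\{\pm1\}^N$, the vector $\zeta=J\sigma/g$ is standard Gaussian. We call $\sigma$ *admissible* if the pairs $(\sigma_i,\zeta_i)$ fall in the three cells

$$\{1\}\times[\kappa,\infty),\qquad \{-1\}\times[-T,-\kappa],\qquad \{1\}\times(-\infty,-1]$$

exactly $\lceil N/2\rceil-k$, $\lfloor N/2\rfloor$ and $k$ times, respectively. The neurons in the third cell form its placement.

Let $\langle\cdot\rangle$ denote the average over a uniform sign $\sigma$ and an independent standard Gaussian $\zeta$. Define $w(\sigma,\zeta)$ to be zero outside the cells and, on each cell, the prescribed frequency divided by the probability of that cell. Then $\langle w\rangle=1$ and $|\langle w\sigma\rangle|\le1/N$.

We choose the cutoff $T$ so that $\langle w\zeta\rangle=0$. At $T=\infty$ this average is negative and of order $p$. Lowering $T$ to a value at least 2 raises it continuously, by at least $c\,\mathbb P(\zeta>T)$. Hence a suitable $T$ exists, with $\mathbb P(\zeta>T)=O(p)$.

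Let $Z$ count the admissible patterns. The usual bound on multinomial coefficients gives $\mathbb EZ\ge(N+1)^{-3}e^{N\Sigma}$, where

$$\Sigma=\log2-\langle w\log w\rangle=p\log\frac1p-\sqrt{\frac2\pi}\,\kappa+O(p+\kappa^2).$$

Substituting $p$ and $\kappa$, we find
$$\Sigma=\big(1+2\varepsilon-\sqrt{1+2\varepsilon}+o(1)\big)\frac{2\sqrt{\log g}}{\pi g}>0.$$

To bound $\mathbb EZ^2$, we sort the pairs $\sigma,\sigma'$ by their overlap $q=\sigma^\top\sigma'/N$, which is also the correlation of $\zeta_i$ and $\zeta_i'$.

*Overlaps near $\pm1$.* Let $|q|=1-2d$ with $0<d\le d_0<1/16$. Condition on the admissibility of $\sigma$ and on its placement. At least $N/2$ free neurons satisfy $\sigma_i'=\operatorname{sign}(q)\sigma_i$. For these,
$$\sigma'_i\zeta'_i=|q|\sigma_i\zeta_i+2\sqrt{d(1-d)}\,z_i,$$
with independent standard Gaussians $z_i$.

With probability at least $c\sqrt d$, independently for each such $i$, we have $\sigma_i\zeta_i\le\kappa+\sqrt d$ and $z_i\in[-2,-1]$. In that case $\sigma_i'\zeta_i'\in(-1,\kappa)$, so $\sigma'$ is not admissible. The conditional expected number of admissible $\sigma'$ with this value of $d$ is therefore at most
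$$2\exp\big[Nd\log(e/d)-cN\sqrt d\big]\le2,$$
provided $d_0$ is a small absolute constant. Including $d=0$, these overlaps contribute at most $2(N+1)\mathbb EZ$.

*Overlaps with $|q|\le1-2d_0$.* The indicator of admissibility is at most $2^{-N}e^{N\Sigma}\prod_iw(\sigma_i,\zeta_i)$. For any real $\theta$, the pairs with overlap $q$ thus contribute at most

$$e^{2N\Sigma}\Big[e^{-\theta q}\big\langle e^{\theta\sigma\sigma'}w(\sigma,\zeta)w(\sigma',\zeta')\big\rangle\Big]^N.\tag{5}$$

Here the two signs are independent and $\zeta,\zeta'$ have correlation $q$.

Write $w=w_0(\zeta)+\sigma w_1(\zeta)$, and let $\alpha_j$ and $\beta_j$ be the orthonormal Hermite coefficients of $w_0$ and $w_1$. By Mehler's formula, the average in Eq. (5) equals
$$\cosh\theta\sum_j\alpha_j^2q^j+\sinh\theta\sum_j\beta_j^2q^j.$$
We have $\alpha_0=1$, $\alpha_1=0$ and $|\beta_0|\le1/N$. Moreover, $w_0\to1$ and $w_1\to\operatorname{sign}$ in $L^2$ as $g\to\infty$. With $f(q)=\frac2\pi\arcsin q$, the two sums are therefore $1+o(1)q^2$ and $f(q)+o(1)|q|+O(N^{-2})$.

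Take $\theta=q-f(q)$, so that $c|q|\le|\theta|\le|q|$. Since $1\le\cosh\theta+f\sinh\theta\le e^{\theta f+\theta^2/2}$, the bracket in Eq. (5) is at most
$$\exp\big[-\theta^2/2+o(1)q^2+O(N^{-2})\big]\le\exp\big[O(N^{-2})\big].$$
Summing over all overlaps, we obtain

$$\mathbb EZ^2\le N^C(\mathbb EZ)^2.\tag{6}$$

### B. From a sign pattern to a stable fixed point

Put $m=\lceil12/\varepsilon\rceil+1$ and $\gamma=g^{-2m}$. We call a placement *certified* if $\|J\|\le6g$ and some $y^*\in\mathbb R^F$ has the following two properties:

1. $\|\Psi(y^*)-y^*\|\le\gamma^5\sqrt N$.
2. $\|WD_m\cdots WD_1\|\le1/4$ for all diagonal matrices $0\le D_j\le I$ with $\|D_j-\Phi'(y^*)\|_{\rm HS}\le\gamma^3\sqrt N$.

Condition on a given $\sigma$ being admissible with a given placement. We show that this placement is then certified w.h.p.

Under the conditioning, the $\zeta_i$ are independent, with densities at most 7 times the standard Gaussian density. By Eq. (3), the bounds in Eq. (2) hold w.h.p. with doubled constants. Tool (G3) remains valid with $\sigma$ as the first vector and $\zeta$ in place of $z^1$.

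*Property 1.* Let $y^0=g\zeta_F$. Then $\sigma_iy_i^0\ge a$ and $\Psi(y)=y^0+W(\phi(y)-\sigma_F)$. Let $\psi_i$ be $\phi$ with its argument clipped to $[y_i^0-1,y_i^0+1]$. Both $|\psi_i-\sigma_i|$ and the Lipschitz constant of $\psi_i$ are at most
$$\ell_i:=\phi'(|y_i^0|-1)\le g^{-1/2-\varepsilon}.$$

Define $y^{j+1}=y^0+W(\psi(y^j)-\sigma_F)$ for $0\le j\le L:=\lceil20m/\varepsilon\rceil$. Let $R_i$ be given by Eq. (4) for these products. Since
$$\mathbb E\big[\ell_i^2(1+R_i^2)\big]\le\frac Cg\int_{a-1}^\infty\phi'(x)^2dx\le Cg^{-2-2\varepsilon},$$
the law of large numbers gives, w.h.p.,

$$\sum_{i\in F}\ell_i^2(1+R_i^2)\le g^{-2-\varepsilon}N.\tag{7}$$

Put $e^0=\psi(y^0)-\sigma_F$ and $e^j=\psi(y^j)-\psi(y^{j-1})$, so that $y^{j+1}-y^j=We^j$. Equations (4) and (7) imply
$$\|e^0\|\le g^{-1-\varepsilon/2}\sqrt N,\qquad\|e^{j+1}\|\le g^{-\varepsilon/2}\|e^j\|,\qquad|y_i^j-y_i^0|\le g^{-\varepsilon/2}R_i.$$
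The clipping is thus inactive outside $B_0=\{i\in F:R_i>g^{\varepsilon/2}\}$, and w.h.p. $|B_0|/N$ is negligible. For $y^*=y^L$ we conclude that
$$\|\Psi(y^*)-y^*\|\le6g\big(\|e^L\|+2|B_0|^{1/2}\big)\le\gamma^5\sqrt N.$$

*Property 2.* Let $D$ be $\Phi'(y^*)$ with its entries on $B_0$ set to zero, so that $D_{ii}\le\ell_i$. The $\ell_i$ are negligible except where $|y_i^0|\le\log g$, and w.h.p. there are at most $CN\log g/g$ such neurons. Equation (2) then gives $\|D^{1/2}WD^{1/2}\|\le Cg^{-\varepsilon}\log g\le g^{-\varepsilon/2}$. Consequently,

$$\|(WD)^j\|\le g^{2-\varepsilon j/2}\qquad(j\ge0).\tag{8}$$

We also need to know that very small sets of neurons hardly communicate. Let $P_B$ be the coordinate projection on $B$. We claim that w.h.p.

$$\|P_B(WD)^jWP_{B'}\|\le(6g)^{j+1}\gamma\qquad\text{for all }j<m\text{ and }|B|,|B'|\le\gamma^3N.\tag{9}$$

Fix $B$, $B'$ and a unit vector $v$ supported on $B'$. The matrix $D$ is determined by the products already taken. We may therefore continue (G3) with the vectors $(DW)^jv$, $j<m$, obtaining enlarged quantities $R_i'$. These are independent and satisfy $\mathbb Ee^{R_i'^2/4}\le C$. Hence
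$$\mathbb P\Big(\sum_{i\in B}R_i'^2>\gamma^2N\Big)\le C^{\gamma^3N}e^{-\gamma^2N/4}.$$
Outside this event, Eq. (4) bounds $\|P_B(WD)^jWv\|$ by $g\gamma(6g)^j$. There are only $\exp[C\gamma^3\log(1/\gamma)N]$ choices of $B$, $B'$ and $v$ in a $1/2$-net, so a union bound proves Eq. (9).

Now let the $D_j$ be as in property 2. Each decomposes into diagonal matrices as $D_j=D+E_j+H_j$. Here $\|E_j\|\le\gamma$ and $\|H_j\|\le1$, and $H_j$ is supported on at most $|B_0|+\gamma^4N\le\gamma^3N$ neurons.

Expand the product into $3^m$ terms. A term containing some $E_j$ has norm at most $(6g)^m\gamma=(6/g)^m$. By Eq. (9), so does any other term containing two or more factors $H_j$. By Eq. (8), each remaining term has norm at most $6g^{5-\varepsilon(m-1)/2}\le6/g$. Property 2 follows for large $g$.

*Removing the conditioning.* Let $Z'\le Z$ count the admissible patterns with certified placements. We have shown that $\mathbb EZ'\ge\mathbb EZ/2$. Equation (6) and the Cauchy–Schwarz inequality give $\mathbb P(Z'>0)\ge N^{-C}$.

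By (G1), w.h.p. $J$ is within $Cg\sqrt{\log N/N}$ of a matrix with a certified placement of size $k$. This distance vanishes as $N\to\infty$. Hence $J$ itself satisfies the certificate with the relaxed constants $7g$, $2\gamma^5$ and $1/2$.

Consider the closed ball of radius $\gamma^4\sqrt N$ about $y^*$. For $m$ steps, orbits starting in this ball stay within $(7g)^m(\gamma^4+2\gamma^5)\sqrt N\le\gamma^3\sqrt N$ of $y^*$. By property 2, $\Psi^m$ is $1/2$-Lipschitz on the ball. It moves the center by at most $2(7g)^m\gamma^5\sqrt N$, so it has a unique fixed point $\bar y$ in the ball, within twice that distance of $y^*$.

The point $\Psi(\bar y)$ also lies in the ball and is fixed by $\Psi^m$. Thus $\Psi(\bar y)=\bar y$, and $\|(W\Phi'(\bar y))^m\|\le1/2$. The placement is stabilizing.

### C. Derivation of the lower bound

We now exclude all placements with $|S|\le(1-2\varepsilon)p_*N$.

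*Stability bounds the determinant.* We first show that w.h.p.

$$|\det(I-JD)|\le e^{N/g^2}\tag{10}$$

for every diagonal $0\le D\le I$ such that $JD$ has spectral radius at most 1.

For $|z|\le1$ and $0<r<1$, we have $|1-rz|^2-r|1-z|^2=(1-r)(1-r|z|^2)\ge0$. Hence, for any integer $j_0$,
$$\log|\det(I-JD)|\le-\frac N2\log r-\sum_{j\le j_0}\frac{r^j}j\operatorname{tr}(JD)^j+N\sum_{j>j_0}\frac{r^j}j.$$
Taking $r$ close to 1 and then $j_0$ large, it suffices to prove that $\sup_D|\operatorname{tr}(JD)^j|/N\to0$ in probability for fixed $j$ and $g$.

For fixed $D$, the second moment of this trace is bounded in $N$, because each Wick pairing identifies the $2j$ summation indices in pairs and carries a factor $N^{-j}$. On the convex set $\|J\|\le3g$, the trace is $j(3g)^{j-1}\sqrt N$-Lipschitz. By (G1), a Lipschitz extension exceeds any fixed multiple of $N$ in modulus with probability exponentially small in $N^2$. On the same set, the trace divided by $N$ is $j(3g)^j$-Lipschitz in $D$ for the operator norm. A union bound over a net, of size exponential in $N$, proves Eq. (10).

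*The Kac–Rice formula.* Fix $S$. For $y\in\mathbb R^F$, let $v=(\phi(y),\mathbf 1_S)$ and $q=\|v\|^2/N\in[1/N,1]$. Define
$$\Pi(y)=\mathbb P\Big(|\det(I-W\Phi'(y))|\le e^{N/g^2},\ \|J\|\le3g\ \Big|\ (Jv)_F=y\Big).$$
Let $\varphi_K$ be the $\mathcal N(0,K)$ density. Equation (10) applies to $\Phi'(y)$ extended by zeros on $S$. On the events (2) and (10), the expected number of stable fixed points is therefore at most

$$e^{N/g^2}\int\Pi(y)\prod_{i\in F}\varphi_{g^2q}(y_i)\,dy.\tag{11}$$

This is the Kac–Rice formula [19], which here is the area formula applied to one column of $J_{FS}$.

Split the range of $q$ into $O(N\log N)$ intervals $(\bar q/(1+1/N),\bar q]$ with $\bar q\le1$. On each, replacing $q$ by $\bar q$ in the density costs at most a factor of 2. We may thus take the $y_i$ to be independent $\mathcal N(0,g^2\bar q)$ variables and average $\Pi(y)$ over the event that $q$ lies in the interval.

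If $\bar q\le1/16$, at least $N/2$ free neurons have $|\phi(y_i)|\le2\sqrt{\bar q}$, and hence $|y_i|\le4\sqrt{\bar q}$. This has probability at most $2^N(4/g)^{N/2}\le e^{-N}$.

Suppose now that $\bar q>1/16$. Define $a_\pm>0$ by $\phi'(a_-)=g^{-1/2+\varepsilon}$ and $\phi'(a_+)=g^{-3}$, so that $a_+\le3a_-$. Divide $F$ into
$$U_1=\{|y_i|\le a_-\},\qquad U_2=\{a_-<|y_i|\le a_+\},\qquad V=\{|y_i|>a_+\},$$
and put $U=U_1\cup U_2$. The probability that $|U|>N/100$ is at most $2^N(Ca_+/g)^{N/100}\le e^{-N}$. For $|U|\le N/100$, we claim that

$$\Pi(y)\le e^{N/g}\,C^{|U|}\,g^{-\varepsilon|U_1|/4}.\tag{12}$$

*Proof of Eq. (12).* We may assume $|U_1|\ge Ng^{-1-\varepsilon}$, since otherwise the right side exceeds 1. Write $D=\Phi'(y)$. Condition on the rows of $J$ indexed by $V$, which we may suppose form a matrix of norm at most $3g$. Then $|\det(I-W_{VV}D_V)|\ge e^{-4N/g^2}$.

The Schur complement of this block in $I-WD$ is $I-HD_U$, where $H=J_{UF}Q$. The $F\times U$ matrix $Q$ has blocks
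$$Q_U=I,\qquad Q_V=D_V(I-W_{VV}D_V)^{-1}W_{VU},\qquad\|Q_V\|\le6g^{-2}.$$
Since $\|v\|^2\ge N/17$, the vector $\hat v=Q^\top v_F/\|v\|$ has norm at most $\sqrt{17/100}+6g^{-2}\le1/2$. The rows of $H$ are independent Gaussian vectors with covariance
$$\frac{g^2}N\big(Q^\top Q-\hat v\hat v^\top\big)\ge\frac{g^2}{4N}I.$$
Their means $y_i\hat v/\|v\|$ have norm at most $g/(2\sqrt N)$.

We estimate $\mathbb E|\det(I-HD_U)|^{-1/2}$ by revealing the rows one at a time, starting with $U_2$. Each ratio of successive leading minors has the form $1-X$, where $X$ is conditionally Gaussian and the modulus of its mean is at most its standard deviation. The density of such an $X$ on $[1/2,3/2]$ is bounded by an absolute constant. Each of these rows thus contributes a factor $\mathbb E|1-X|^{-1/2}\le C$.

The remaining Schur complement, on $U_1$, has conditionally independent Gaussian rows with covariance at least $s_0^2I$, where $s_0^2=g^{1+2\varepsilon}/(4N)$. The modulus of its determinant is the product of the distances of each row from the span of the preceding ones. These distances are norms of Gaussian vectors of dimensions $j=|U_1|,\dots,1$. By Anderson's inequality, which says that a shift cannot increase the Gaussian measure of a centered ball, each contributes at most $C(s_0^2j)^{-1/4}$.

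Since $s_0^2|U_1|\ge g^\varepsilon/4$, we obtain $\mathbb E|\det(I-HD_U)|^{-1/2}\le C^{|U|}g^{-\varepsilon|U_1|/4}$. Markov's inequality gives Eq. (12).

*Summation.* As $\Pi\le1$, we may raise the right side of Eq. (12) to the power $(\log g)^{-1/2}$. This yields $\Pi(y)\le e^{N/g}\prod_i\chi(y_i)$, where $\chi$ is $o(1)$ on $U_1$, $1+o(1)$ on $U_2$, and 1 on $V$.

Let $P_1=\mathbb P(|y_i|\le a_-)\ge(1-o(1))\sqrt{2/\pi}\,a_-/g$. A neuron belongs to $U_2$ with probability at most $2P_1$, so $\mathbb E\chi\le1-(1-o(1))P_1$. Therefore, Eq. (11) is at most
$$\exp\Big[-\big(\sqrt{1-2\varepsilon}-o(1)\big)\frac{2N\sqrt{\log g}}{\pi g}\Big].$$
The number of placements under consideration is at most $\exp[(1-2\varepsilon+o(1))\,2N\sqrt{\log g}/(\pi g)]$. Since $1-2\varepsilon<\sqrt{1-2\varepsilon}$, w.h.p. none of them is stabilizing. We have proved the following.

**Theorem 1.** *Let $0<\varepsilon<1/10$ and $g\ge g_0(\varepsilon)$. W.h.p., the smallest stabilizing placement for Eq. (1) satisfies*
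$$(1-2\varepsilon)\frac{2}{\pi g\sqrt{\log g}}\le\frac{|S|}N\le(1+2\varepsilon)\frac{2}{\pi g\sqrt{\log g}}.$$

## IV. THE ECHO STATE PROPERTY UNDER A WELL-CHOSEN PLACEMENT

Theorem 1 concerns local stability under a signal of constant sign. We next ask what a good placement achieves for all initial states and all signals, including white noise.

### A. An explicit placement

We leave free a set of neurons that have large fields $h_i$ and small net input from one another. Take $\delta=10^{-6}$, for which $4^{j+5}\omega(16^{-j}\delta)^2\le1$ for all $j\ge0$. W.h.p. there is a set $F_0=B_0$ of $\lfloor\delta N\rfloor$ neurons with $h_i\ge g$. We prune it by the rule
$$B_{j+1}=\Big\{i\in F_j:\Big|\sum_{l\in B_j}J_{il}\Big|>2^{-j-3}g\Big\},\qquad F_{j+1}=F_j\setminus B_{j+1}.$$

By induction, $|B_{j+1}|\le|B_j|/16$. Otherwise there would be a set $B\subset B_{j+1}$ with $|B_j|/16<|B|\le|B_j|$. Equation (2) would then give $4^{-j-3}|B|<\omega(16^{-j}\delta)^2|B_j|$, contradicting the choice of $\delta$.

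The pruning therefore ends after $O(\log N)$ rounds with a free set $F$ of size at least $\delta N/2$. Summing the tolerances gives $|(W\mathbf 1)_i|\le g/4$ for all $i\in F$.

For any solution, put $e(t)=\phi(y(t))-b(t-1)\mathbf 1$. Equation (1) gives
$$b(t)y_i(t+1)\ge g/2-|(We(t))_i|.$$
The right side is at least $g/4$ outside a set of at most $16\,\omega(\delta)^2\|e(t)\|^2$ exceptional neurons. Hence
$$\|e(t+1)\|\le8\,\omega(\delta)\|e(t)\|+\phi'(g/4)\sqrt N,\qquad 8\,\omega(\delta)\le1/4.$$

Eventually there are at most $g^{-4}N$ exceptional neurons at each time. For two solutions and two successive times, they form a set $A$ with $\|J_{AA}\|\le g\,\omega(4g^{-4})=o(1)$. By (G4), the placement has the ESP.

### B. Small placements and typical initial states

Conversely, a positive fraction of input neurons is needed if typical initial states are to be forgotten quickly.

Fix $S$ and $b$. Start two solutions from the restrictions to $F$ of two independent $\mathcal N(0,g^2I_N)$ vectors, independent of $J$, and run them for $c_1N$ steps. By (G3), all their states have the form $g(G\alpha)_F$. Here $G$ is a standard Gaussian matrix with $N$ rows $G_i$ and at most $2c_1N+2$ columns, two of which give the initial states.

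Fix a small absolute constant $\eta$. Consider the following two statements, for all nonzero $\alpha$ and $\alpha'$:

- At most $2\eta N$ rows satisfy $|G_i\alpha|\le\eta\|\alpha\|$.
- The signs of $G_i\alpha$ and $G_i\alpha'$ differ for at least $(\angle(\alpha,\alpha')/\pi-\eta)N$ rows.

The sets involved have Vapnik–Chervonenkis dimension at most $Cc_1N$. By the Vapnik–Chervonenkis inequality [20], the statements fail with probability at most $8\exp[Cc_1\log(1/c_1)N-\eta^2N/32]$. For small enough $c_1\le\eta$, this survives a union bound over all $|S|\le c_1N$.

We show by induction that the coefficient vectors of the two solutions have norms at least $1/2$ and angle at least $\pi/3$. This holds initially. If it holds at time $t$, the solutions have opposite signs at no fewer than $(1/3-2\eta)N\ge N/4$ free neurons. For large $g$, all but $5\eta N$ neurons have both outputs within $\eta$ of $\pm1$.

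The full output vectors $v,v'$ thus satisfy $\|v\|^2,\|v'\|^2\ge(1-C\eta)N$ and $v^\top v'\le(1/3+C\eta)N$. The next coefficient vectors have the same norms and inner product as $v/\sqrt N$ and $v'/\sqrt N$, which completes the induction. We summarize this section as follows.

**Theorem 2.** *There are absolute constants $c_0,c_1,g_0>0$ such that the following hold for Eq. (1) with $g\ge g_0$.*

*(a) W.h.p., the pruning rule produces a placement with $|S|\le(1-c_0)N$ that has the ESP.*

*(b) Fix a sign sequence and take two Gaussian initial states as above. W.h.p., for every placement with $|S|\le c_1N$ and every $t\le c_1N$, the two solutions have opposite signs at $N/4$ or more neurons.*

## V. THE ECHO STATE PROPERTY UNDER THE WORST PLACEMENT

Finally, we determine how many neurons must be driven for the ESP to hold whichever neurons are chosen.

### A. A condition valid for every placement

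Let $\delta=(1-\varepsilon)/(2g^2\log g)$, and consider any free set with $|F|\le\delta N$. Equation (2) gives $\|W\|\le6$, so Eq. (1) implies $\|y(t+1)-b(t)h_F\|\le12\sqrt{\delta N}$. Hence at most $144\,\delta N/\log^2g$ coordinates of this difference exceed $\log g$ in modulus.

Let $\mathcal H=\{i:|h_i|\le2\log g\}$, which w.h.p. has at most $2N\log g/g$ elements. For the set $A$ in (G4), we may take the union of $F\cap\mathcal H$ and at most $576\,\delta N/\log^2g$ further free neurons. Over all choices of $F$, the number of such sets is at most $\exp[(1+o(1))\delta N\log g]$.

Use Eq. (3) with $\sigma=\mathbf 1$. The matrix $\tilde J$ is independent of $\mathcal H$. W.h.p. $\|h-\tilde J\mathbf 1\|\le2g\sqrt N$, and so

$$\|J_{AA}-\tilde J_{AA}\|\le2g\sqrt{|A|/N}\qquad\text{for all }A.\tag{13}$$

By (G2) and a union bound, w.h.p. all the sets counted above satisfy
$$\|J_{AA}\|\le4g\sqrt\delta+\sqrt{(2+o(1))g^2\delta\log g}=\sqrt{1-\varepsilon}+o(1).$$
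By (G4), every placement with $|F|\le\delta N$ has the ESP.

### B. Selecting a prescribed network

To show that this bound is sharp, we make the free neurons imitate a small network with recurrent weights $M\in\mathbb R^{d\times d}$ and input weights $\beta\in\mathbb R^d$. The argument is a block version of the search for Gaussian submatrices with large average [21,22]. Let $\tau>0$ and $n$ satisfy

$$\tau\ge\frac12\max_k\sum_l(M_{kl}^2+M_{lk}^2),\qquad n=\Big\lfloor\frac{\tau N}{2g^2\log g}\Big\rfloor.\tag{14}$$

Divide the neurons into $d$ nearly equal parts. Let $\mathcal H_k$ consist of the neurons in part $k$ with
$$\Big|h_i-\beta_k-\sum_lM_{kl}\Big|\le\frac1{\log g}.$$
W.h.p. $n/|\mathcal H_k|=g^{-1+o(1)}$. We condition on $h$ and work with the independent matrix $\tilde J$.

For groups $F_k\subset\mathcal H_k$ of size $n$, with union $F$, write
$$\tilde J_{FF}=X\otimes P+R,\qquad P=\mathbf 1\mathbf 1^\top/n,\qquad X_{kl}=\mathbf 1^\top\tilde J_{F_kF_l}\mathbf 1/n.$$
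The $X_{kl}$ are independent $\mathcal N(0,g^2/N)$ variables, independent of $R$.

We call the choice of groups *successful* if $\|R\|\le3g\sqrt{dn/N}$ and each $X_{kl}$ lies in the interval of length $1/N$ that starts at $M_{kl}$ and extends away from zero. The first condition holds w.h.p. by (G2). A given choice thus succeeds with probability at least $N^{-C}\exp[-N\|M\|_{\rm HS}^2/(2g^2)]$.

For two choices with $|F_k\cap F_k'|=\theta_kn$, the pairs $(X_{kl},X_{kl}')$ are independent of one another and have correlations $\theta_k\theta_l$. Apply the Gaussian tail bound to each $X_{kl}+X'_{kl}$. The probability that both choices succeed, divided by the square of the probability that one does, is then at most
$$N^C\exp\Big[\frac N{g^2}\sum_{k,l}M_{kl}^2\frac{\theta_k\theta_l}{1+\theta_k\theta_l}\Big]\le N^C\exp\Big[\frac{\tau N}{2g^2}\sum_k\theta_k\Big].$$
Here we used $\theta_k\theta_l/(1+\theta_k\theta_l)\le(\theta_k+\theta_l)/4$ and Eq. (14).

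The proportion of pairs having these overlaps is at most
$$\prod_k2^n\Big(\frac n{|\mathcal H_k|}\Big)^{\theta_kn}=\exp\Big[-\frac{\tau N}{2g^2}\sum_k\theta_k+o(1)\frac N{g^2}\Big].$$
The leading exponents cancel. By the Cauchy–Schwarz inequality, a successful choice exists with probability at least $\exp[-o(1)N/g^2]$.

By (G1) and Eq. (13), w.h.p. some choice of groups satisfies $\|W-M\otimes P\|=o(1)$. Let $\mu_k(t)$ be the mean of $\phi(y_i(t))$ over $F_k$. By Eq. (1) and the definition of $\mathcal H_k$, the state $y(t+1)$ is within $o(1)\sqrt n$ of the vector equal to $(M\mu(t)+b(t)\beta)_k$ on $F_k$. It follows that

$$\mu(t+1)=\phi\big(M\mu(t)+b(t)\beta\big)+o(1),\tag{15}$$

uniformly over all states and both signs of the signal.

In particular, take $d=1$, $M=\sqrt{1+\varepsilon}$, $\beta=0$ and $\tau=1+\varepsilon$. Choose $\mu_0\in(0,1)$ with $\phi(M\mu_0)>\mu_0$. For large $g$, Eq. (15) makes the regions $\mu\ge\mu_0$ and $\mu\le-\mu_0$ invariant under every signal, so the initial state is never forgotten. We arrive at our last result.

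**Theorem 3.** *The following hold for Eq. (1).*

*(a) Let $0<\varepsilon<1$ and $g\ge g_0(\varepsilon)$. W.h.p., every placement with $|F|/N\le(1-\varepsilon)/(2g^2\log g)$ has the ESP. Also w.h.p., some placement with $|F|/N\le(1+\varepsilon)/(2g^2\log g)$ has, for every signal, two solutions that stay apart forever.*

*(b) Fix $M$, $\beta$ and $\tau$ as in Eq. (14). For large $g$, w.h.p. there is a placement with $d$ groups of $n$ free neurons whose mean outputs obey Eq. (15).*

## VI. DISCUSSION

We have found that the placement of the input matters even when all neurons are statistically identical. For a blind placement, stronger chaos demands more input neurons [7]. For the best placement, the fraction needed to create a stable fixed point tends to zero as the coupling grows. For the worst placement, the ESP can fail far above $p_c$.

Takasu and Aoyagi cautioned that a negative MCLE need not imply the ESP. Theorems 1 and 2(b) show how far local stability can be from rapid forgetting. With $p$ just above $p_*$, a suitable placement creates an attracting fixed point whose basin contains a ball of radius proportional to $\sqrt N$. Nevertheless, two typical trajectories of that same network remain far apart for a time proportional to $N$.

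Our results have several limits. They assume dense Gaussian coupling and infinite amplification, and they are asymptotic in $g$, so they are not quantitative predictions at moderate coupling. The lower bound in Theorem 1 excludes stable fixed points but not stable orbits of longer period. The constants in Theorem 2 are crude, and the proof gives only $c_0=5\times10^{-7}$. Equation (15) controls one step of the dynamics. This suffices for the bistability used here, but it does not give the Lyapunov exponents of a general imitated network.

Two questions remain open. One is the exact large-$g$ partiality at which the best placement gives the ESP. The other is whether placements near $p_*$ can be found efficiently, since our proof establishes only their existence.
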